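# Bidirectional Looking by Summation by Parts: A Short Convergence Proof for Adaptive and Non-adaptive Admeta Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers for deep learning are assembled from more and more components, and their convergence proofs grow with them. Admeta (Y. Chen et al., 2023) adds a double exponential moving average and a dynamic lookahead to RAdam or SGDM. Its main guarantees are $O(\sqrt T)$ regret for convex losses and an $O(\log T/\sqrt T)$ rate for non-convex losses. We derive both guarantees, for both versions of the optimizer, from three short lemmas. The backward-looking part is removed by one summation by parts, and the forward-looking part by a change of variable. The proof covers lookahead, rectification and bias correction, and does not need the condition $\beta_1^2<\beta_2$. The original non-convex proof for the adaptive version uses a monotonicity hypothesis that its statement omits. We keep this hypothesis and show that the statement is false without it.

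## 1 Introduction

Neural networks are mostly trained by variants of stochastic gradient descent (SGD), such as SGD with momentum (SGDM), Adam (Kingma & Ba, 2015) and RAdam (Liu et al., 2020). The Admeta framework of Y. Chen et al. (2023), which we call *the source*, extends these in two directions. It looks backward through a double exponential moving average (DEMA) of the gradients, and forward through a dynamic form of Lookahead (Zhang et al., 2019). Its implementations are AdmetaR, built on RAdam, and AdmetaS, built on SGDM.

Two earlier approaches to momentum are relevant. One follows an extrapolated sequence of iterates (X. Chen et al., 2019). The other, the simplest we know for guarantees of this type, uses a telescoping identity for a single moving average (Alacaoglu et al., 2020). The source draws on both, in four separate proofs supported by thirteen lemmas. These proofs leave out lookahead and rectification, and treat the inner moving average heuristically. Appendix A gives a detailed comparison and credits the ideas we borrow.

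We start from the identity of Alacaoglu et al. and get more out of the assumption that the second moment is nondecreasing. This assumption has two immediate consequences.

- The denominator of the update dominates every moving average, coordinate by coordinate. This replaces the Hölder estimates and double sums of the earlier proofs.
- The denominator has bounded total variation. Adaptivity, rectification and bias correction therefore all go into one error term.

What remains is the textbook analysis of SGD followed by one summation by parts. The proof occupies Sections 2 and 3 and relies on no cited result. Section 4 examines the hypotheses and is not used in that proof.

## 2 Admeta

### 2.1 Background

At step $t\ge1$ the optimizer receives a gradient $g_t$ at the parameter $\theta_t\in\mathbb R^d$. The learning rate is $\alpha_t=\alpha/\sqrt t$ with $\alpha>0$, and $\lambda,\beta,\beta_2\in[0,1)$ are fixed. For AdmetaR the source writes $\beta_1$ for $\beta$. Products, quotients, roots, absolute values, maxima and inequalities of vectors are taken coordinatewise.

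### 2.2 Backward-looking

Starting from $I_0=m_0=0$, DEMA computes
$$I_t=\lambda I_{t-1}+g_t,\qquad h_t=\kappa g_t+\mu I_t,\qquad m_t=\beta m_{t-1}+(1-\beta)h_t,$$
where $\kappa=10/\lambda-9$ and $\mu=25-10(\lambda+1/\lambda)$. Eliminating $g_t$ gives
$$h_t=(16-10\lambda)I_t-(10-9\lambda)I_{t-1},\tag{1}$$
which also serves as the definition when $\lambda=0$.

Put $s=(6-\lambda)/(1-\lambda)>0$. Then
$$sg_t-h_t=(s\lambda+9\lambda-10)(I_t-I_{t-1}),\qquad h_t-m_t=\frac{\beta}{1-\beta}(m_t-m_{t-1}).$$
Adding these shows that the momentum differs from $sg_t$ by a telescoping term:
$$sg_t=m_t+p_t-p_{t-1},\qquad p_t:=\frac{\beta}{1-\beta}m_t+(s\lambda+9\lambda-10)I_t.\tag{2}$$

### 2.3 Forward-looking

The optimizer also keeps a slow weight $\phi_t$. The initial values $\theta_1,\phi_1$ are fixed. Given the step $\Delta_t$ of Section 2.4, an ordinary iteration sets $\theta_{t+1}=\theta_t+\Delta_t$ and $\phi_{t+1}=\phi_t$. Once every $k$ iterations, the two weights are instead synchronized:
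$$\theta_{t+1}=\phi_{t+1}=\eta_t(\theta_t+\Delta_t)+(1-\eta_t)\phi_t.$$
We allow any nonincreasing sequence $\eta_t$ with a positive limit. This includes both schedules of the source, and also $\eta_t\equiv1$, which turns lookahead off.

Only the values of $\eta_t$ at synchronizations matter. We may therefore redefine $\eta_t$ to be its value at the first synchronization at or after $t$. Then
$$y_t:=\eta_t\theta_t+(1-\eta_t)\phi_t\qquad\text{satisfies}\qquad y_{t+1}=y_t+\eta_t\Delta_t.\tag{3}$$
Indeed, an ordinary iteration has $\eta_{t+1}=\eta_t$, and a synchronization sets both weights to $y_t+\eta_t\Delta_t$. The effective learning rate $a_t:=\eta_t\alpha_t$ is nonincreasing and lies between two positive multiples of $t^{-1/2}$.

### 2.4 Implementations of AdmetaR and AdmetaS

Given a denominator $w_t\in[0,\infty)^d$, write $\|u\|_t^2=\sum_iw_{t,i}u_i^2$. Both optimizers choose $\Delta_t$ so that
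$$\theta_t+\Delta_t\in\arg\min_{x\in\mathcal F}\Big\{\alpha_t\langle m_t,x\rangle+\tfrac12\|x-\theta_t\|_t^2\Big\},\tag{4}$$
where $\mathcal F$ is closed and convex. When $w_t>0$, this is the projection of $\theta_t-\alpha_tm_t/w_t$ onto $\mathcal F$ in the norm $\|\cdot\|_t$.

**AdmetaS** has $w_t=\mathbf 1$ and no projection, so $\mathcal F=\mathbb R^d$ in (4).

**AdmetaR** has $v_0=0$, $v_t=\beta_2v_{t-1}+(1-\beta_2)h_t^2$, and
$$w_t=\begin{cases}(1-\beta^t)\,\mathbf 1,&\rho_t\le4\quad\text{(warm-up)},\\[4pt]\dfrac{1-\beta^t}{r_t}\Big(\sqrt{\hat v_t}+\epsilon\Big),&\rho_t>4.\end{cases}$$

**Notations:**

- $\epsilon\ge0$ and $\hat v_t=v_t/(1-\beta_2^t)$.
- $\rho_\infty=2/(1-\beta_2)-1$ and $\rho_t=\rho_\infty-2t\beta_2^t/(1-\beta_2^t)$.
- $r_t=\sqrt{\psi(\rho_t)/\psi(\rho_\infty)}$, where $\psi(\rho)=(\rho-4)(1-2/\rho)$.

## 3 Proof of Convergence

### 3.1 Convergence Analysis in Convex and Non-convex Optimization

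**Theorem 3.1** (Convergence of Admeta for convex optimization). *Let $f_1,\dots,f_T$ be convex, and let $g_t$ be a subgradient of $f_t$ at $\theta_t$. Let $\theta$ be a comparison point, and assume $\|g_t\|_\infty\le G_\infty$ and $\|\theta_t-\theta\|_\infty\le D_\infty$ for $t\le T$. For AdmetaR, assume also that $v_t$ is nondecreasing, and that $\mathcal F$ is bounded and contains $\theta$ and the iterates. Then both optimizers satisfy*
$$R(T)=\sum_{t=1}^T\big[f_t(\theta_t)-f_t(\theta)\big]\le C\sqrt T,$$
*with $C$ independent of $T$.*

**Theorem 3.2** (Convergence of Admeta for non-convex optimization). *Let $\mathcal F=\mathbb R^d$, and assume:*

- *$f$ is bounded below and $\nabla f$ is $L$-Lipschitz;*
- *$g_t$ and $\nabla f(\theta_t)$ are bounded by a constant;*
- *$g_t=\nabla f(\theta_t)+\delta_t$, where the $\delta_t$ are independent with mean zero.*

*For AdmetaR, assume also that $v_t$ is nondecreasing and $v_1\ge c>0$. Then both optimizers satisfy*
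$$\min_{t\le T}\mathbb E\|\nabla f(\theta_t)\|^2\le\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{C(1+\log T)}{\sqrt T},$$
*with $C$ independent of $T$.*

**Remark 1.** Theorem 3.1 contains Theorems C.1 and C.3 of the source, without the restriction $\beta_1^2<\beta_2$. Theorem 3.2 gives its Theorems C.2 and C.4. The printed statement of C.2 omits the monotonicity of $v_t$, although its proof uses monotonicity of the second moment to bound the terms labelled $C_1$ and $C_3$. Section 4.1 shows that the statement fails without it. Section 4.2 covers the weaker, pairwise reading of "independent".

**Remark 2.** As in the source's proofs, $v_t$ is updated at every step, the projection metric is the denominator of the update, and the non-convex problem is unconstrained. The source's pseudocode projects in the metric $\sqrt{\hat v_t}$. After warm-up this gives the same point as (4) if $\epsilon=0$, which is the case the source analyzes, or if $\mathcal F$ is a box or $\mathbb R^d$. The iterates lie in $\mathcal F$ automatically when $\theta_1,\phi_1\in\mathcal F$ and $\eta_t\le1$.

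**Remark 3.** The constant $C$, and those in $O(\cdot)$, may change from line to line. They depend only on $d$, the hyperparameters, the initial data and the bounds in the hypotheses. They are deterministic and uniform over $\epsilon\in[0,1]$. In Theorem 3.1 they involve no lower bound on $v_t$.

The next three lemmas hold under the hypotheses of either theorem, for $t\le T$.

**Lemma 3.3** (The denominator). *We have*
$$w_t\le C,\qquad\sum_{t=2}^T\|w_t-w_{t-1}\|\le C,\qquad|g_t|,\ |m_t|,\ |p_t|\le Cw_t.$$
*Under the hypotheses of Theorem 3.2, also $w_t\ge1/C$.*

*Proof.* Since $|I_t|\le\max_{j\le t}|g_j|/(1-\lambda)$, the sequences $I_t,h_t,m_t,p_t,v_t$ are bounded. This settles AdmetaS and the warm-up of AdmetaR, where $w_t$ is monotone and lies in $[1-\beta,1]$.

The sequence $\rho_t$ is nondecreasing, and $\psi$ is positive and increasing on $(4,\infty)$. So once warm-up ends it does not resume, and $r_t$ increases from a positive value to at most $1$. From then on, each coordinate of $w_t$ is formed by sums and products from $\epsilon$ and the bounded monotone sequences
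$$1-\beta^t,\qquad1/r_t,\qquad(1-\beta_2^t)^{-1/2},\qquad\sqrt{v_{t,i}}.$$
It is therefore bounded and has bounded total variation. Moreover $w_t\ge(1-\beta)\sqrt{v_t}$, which gives the last claim.

Let $H_t=\max_{j\le t}|h_j|$. For $j\le t$ we have $(1-\beta_2)h_j^2\le v_j\le v_t$, so $H_t\le Cw_t$. Induction gives $|m_t|\le H_t$. It also gives $|I_t|\le H_t$, by (1) and $1+(10-9\lambda)\le16-10\lambda$. Finally, $g_t$ and $p_t$ are fixed linear combinations of $I_t$, $I_{t-1}$ and $m_t$. ∎

By Lemma 3.3 and Cauchy–Schwarz, every vector $u$ satisfies
$$|\langle g_t,u\rangle|,\ |\langle m_t,u\rangle|,\ |\langle p_t,u\rangle|\le C\sum_iw_{t,i}|u_i|\le C\|u\|_t.\tag{5}$$
We measure errors by a single quantity. Set $w_j=\mathbf 1$ for $j\le0$, and let
$$e_t=\frac1t+\sum_{j=t-k+1}^t\|w_j-w_{j-1}\|.$$
Each increment of $w$ occurs in at most $k$ of the $e_t$, so Lemma 3.3 gives
$$\frac1t\le e_t\le C,\qquad\sum_{t=1}^Te_t\le C(1+\log T),\qquad\sum_{t=1}^T\sqrt t\,e_t\le C\sqrt T.\tag{6}$$

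**Lemma 3.4** (Small steps). *We have $\|\Delta_t\|_t^2\le C/t$ and $\|\theta_t-y_t\|_t^2\le Ce_t$.*

*Proof.* The first-order optimality condition for (4) is
$$\langle\alpha_tm_t+w_t\Delta_t,\ \theta_t+\Delta_t-x\rangle\le0\qquad(x\in\mathcal F).\tag{7}$$
Taking $x=\theta_t$ and using (5) gives $\|\Delta_t\|_t^2\le C\alpha_t\|\Delta_t\|_t$, which proves the first claim. Also $\|\Delta_t\|\le C$, because either $\mathcal F$ is bounded or $w_t\ge1/C$.

Next, $\theta_t-y_t=(1-\eta_t)(\theta_t-\phi_t)$. Until the first synchronization has taken place, this vector is bounded and $e_t\ge1/k$. Afterwards, $\theta_t-\phi_t$ is the sum of the steps $\Delta_j$ since the last synchronization. These have $t-k<j<t$, so $1/j\le k/t$ and
$$\|\Delta_j\|_t^2\le\|\Delta_j\|_j^2+\|w_t-w_j\|\,\|\Delta_j\|^2\le Ce_t.\qquad∎$$

**Lemma 3.5** (From momentum to gradient). *For any vectors $u_1,\dots,u_T$,*
$$s\sum_{t=1}^T\langle g_t,u_t\rangle\le\sum_{t=1}^T\langle m_t,u_t\rangle+C\|u_T\|_T+C\sum_{t=1}^{T-1}\|u_{t+1}-u_t\|_t.$$

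*Proof.* By (2) and $p_0=0$,
$$\sum_{t=1}^T\langle sg_t-m_t,u_t\rangle=\langle p_T,u_T\rangle-\sum_{t=1}^{T-1}\langle p_t,u_{t+1}-u_t\rangle.$$
Now apply (5). ∎

The two theorems correspond to two choices of $u_t$.

### 3.2 Convergence Analysis for Convex Optimization

*Proof of Theorem 3.1.* Take $u_t=y_t-\theta$ and $U_t=\frac12\|u_t\|_{t-1}^2$. Both are bounded for $t\le T$, since $\phi_t$ is either $\phi_1$ or some $\theta_j$ with $j\le t$.

• *Bound for $\sum\langle m_t,u_t\rangle$.* By (7) with $x=\theta$, followed by (5) and Lemma 3.4,
$$\langle\alpha_tm_t+w_t\Delta_t,\ u_t\rangle\le\langle\alpha_tm_t+w_t\Delta_t,\ y_t-\theta_t-\Delta_t\rangle\le Ct^{-1/2}\sqrt{e_t}\le Ce_t.$$
By (3), $u_{t+1}=u_t+\eta_t\Delta_t$. Also $\frac12\|u_t\|_t^2\le U_t+Ce_t$. Hence
$$U_{t+1}=\tfrac12\|u_t\|_t^2+\eta_t\langle w_t\Delta_t,u_t\rangle+\tfrac12\eta_t^2\|\Delta_t\|_t^2\le U_t-a_t\langle m_t,u_t\rangle+Ce_t.$$
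Divide by $a_t$ and sum. Since $1/a_t$ is nondecreasing, (6) gives
$$\sum_{t=1}^T\langle m_t,u_t\rangle\le\frac{\max_{t\le T}U_t}{a_T}+C\sum_{t=1}^T\sqrt t\,e_t\le C\sqrt T.$$

• *Bound for $\sum\langle g_t,u_t\rangle$.* We have $\|u_{t+1}-u_t\|_t=\eta_t\|\Delta_t\|_t\le C/\sqrt t$. Lemma 3.5 therefore gives $\sum_{t\le T}\langle g_t,u_t\rangle\le C\sqrt T$.

• *Bound for the regret.* By convexity, (5) and Lemma 3.4,
$$f_t(\theta_t)-f_t(\theta)\le\langle g_t,u_t\rangle+\langle g_t,\theta_t-y_t\rangle\le\langle g_t,u_t\rangle+C\sqrt{e_t}.$$
Since $\sqrt{e_t}\le\sqrt t\,e_t$, summing and using (6) finishes the proof. ∎

### 3.3 Convergence Analysis for Non-convex Optimization

*Proof of Theorem 3.2.* Here $1/C\le w_t\le C$. So the norms $\|\cdot\|_t$ are uniformly equivalent to the Euclidean norm, and $\|1/w_t-1/w_{t-1}\|\le Ce_t$. By Lemma 3.4,
$$\|\nabla f(y_t)-\nabla f(\theta_t)\|\le C\sqrt{e_t},\tag{8}$$
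and in particular $\nabla f(y_t)$ is bounded. Take $u_t=a_t\nabla f(y_t)/w_{t-1}$.

• *Bound for $\sum\langle m_t,u_t\rangle$.* Equation (3) now reads $y_{t+1}=y_t-a_tm_t/w_t$. By smoothness,
$$f(y_{t+1})\le f(y_t)-a_t\langle\nabla f(y_t),m_t/w_t\rangle+\frac Ct\le f(y_t)-\langle m_t,u_t\rangle+Ce_t.$$
As $f$ is bounded below, (6) gives $\sum_{t\le T}\langle m_t,u_t\rangle\le C(1+\log T)$.

• *Bound for $\sum\langle g_t,u_t\rangle$.* Changing the three bounded factors of $u_t$ one at a time,
$$\|u_{t+1}-u_t\|\le C\big(a_t-a_{t+1}+a_tL\|y_{t+1}-y_t\|+\|1/w_t-1/w_{t-1}\|\big)\le C(a_t-a_{t+1}+e_t).$$
Lemma 3.5 and (6) give $\sum_{t\le T}\langle g_t,u_t\rangle\le C(1+\log T)$.

• *Bound for the gradient.* The vector $u_t$ is determined by $\delta_1,\dots,\delta_{t-1}$, so $\mathbb E\langle\delta_t,u_t\rangle=0$. By (8) and $a_t\sqrt{e_t}\le Ce_t$,
$$\mathbb E\langle g_t,u_t\rangle=\mathbb E\langle\nabla f(\theta_t),u_t\rangle\ge\frac{a_t}{C}\,\mathbb E\|\nabla f(\theta_t)\|^2-C\,\mathbb Ee_t.$$
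Sum over $t\le T$, and use (6) and $a_t\ge1/(C\sqrt T)$. This gives
$$\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\le C\sqrt T\,(1+\log T).\qquad∎$$

## 4 Ablation Study

We now remove two hypotheses of Theorem 3.2 in turn.

### 4.1 Removing Monotonicity

The following example adapts the rare large gradients of Reddi et al. (2018).

**Proposition 4.1.** *There is an instance of AdmetaR that satisfies every hypothesis of Theorem 3.2 except the monotonicity of $v_t$, and has $\mathbb E\|\nabla f(\theta_t)\|^2\ge\frac12$ for all $t$.*

*Proof.* Take $d=1$, $\lambda=\frac12$, $\beta=0$, $\beta_2=\frac34$, $\phi_1=0$ and any $\epsilon\in[0,1]$. Then $m_t=h_t=11g_t$, $\rho_\infty=7$ and $r_t\to1$. Let the $\delta_t$ be i.i.d., equal to $1998$ with probability $1/1000$ (a *spike*) and to $-2$ otherwise. They have mean zero.

First run the algorithm on the linear function $x\mapsto x$, so that $g_t\in\{1999,-1\}$. After warm-up,
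$$y_{t+1}-y_t=a_tr_tX_t,\qquad X_t:=-h_t/(\sqrt{\hat v_t}+\epsilon).$$
Since $\hat v_t\ge h_t^2/4$, we have $|X_t|\le2$.

For $t\ge60$, let $N_t$ count the spikes in steps $t-59,\dots,t$. The number $\hat v_t/121$ is a weighted average of $g_1^2,\dots,g_t^2$, and the steps before this window have total weight at most $(3/4)^{60}$. If $N_t=0$, then $\hat v_t/121\le1+(3/4)^{60}\cdot1999^2\le2$, and hence $X_t\ge\frac12$. In all cases, therefore, $X_t\ge\frac12-\frac52N_t$. The strong law of large numbers, applied to the spikes, gives almost surely
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^TX_t\ge\frac12-\frac52\cdot\frac{60}{1000}>0.$$
By summation by parts, $\sum_{t\le T}X_t/\sqrt t$ eventually exceeds a positive multiple of $\sqrt T$. Since $\sqrt t\,a_tr_t$ has a positive limit and $X_t$ is bounded, $y_t\to+\infty$. The steps are bounded, so $\theta_t-y_t$ is bounded. Thus $\inf_t\theta_t>-\infty$ almost surely.

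Raising $\theta_1$ by $M>0$ raises every $\theta_t$ by at least $M\min(1,\eta_1)$. We can therefore fix $\theta_1\ge0$ so that, with probability at least $\frac12$, all iterates are nonnegative.

Now let $f(x)=x$ for $x\ge0$ and $f(x)=\exp(x)-1$ for $x<0$. This function is bounded below, its derivative is bounded and $1$-Lipschitz, and $v_1\ge121/4$. On the event above, the run on $f$ coincides with the linear run, so $f'(\theta_t)=1$ for all $t$. ∎

Monotonicity can be enforced instead of assumed. Lemma 3.3 uses only that $v_t$ is bounded, nondecreasing and at least $(1-\beta_2)h_t^2$. These properties hold automatically if $v_t$ is replaced in $w_t$ by its running maximum, as in AMSGrad (Reddi et al., 2018).

### 4.2 Removing Mutual Independence

The source writes its noise assumption as $\delta_i\perp\delta_j$ for $i\ne j$. Its proofs, like Section 3.3, use that the noise has mean zero given the past. The literal pairwise assumption is also sufficient.

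**Proposition 4.2.** *Theorem 3.2 remains true if independence is replaced by $\mathbb E\langle\delta_i,\delta_j\rangle=0$ for $i\ne j$.*

*Proof.* Let $\gamma_t=t^{-1/2}$, $n_0=0$ and $n_t=(1-\gamma_t)n_{t-1}+\gamma_t\delta_t$. Then $n_t$ is bounded, and $\mathbb E\|n_t\|^2\le(1-\gamma_t)\mathbb E\|n_{t-1}\|^2+C/t$. Summing gives
$$\sum_{t=1}^T\gamma_t\,\mathbb E\|n_{t-1}\|^2\le C(1+\log T).\tag{9}$$
For $t\ge2$, add $\eta_{t-1}-\eta_t$ to $e_t$. This preserves (6). The vector $b_t=\alpha\eta_t/w_t$ then satisfies $1/C\le b_t\le C$, $b_t-b_{t-1}=O(e_t)$ and $y_{t+1}=y_t-\gamma_tb_tm_t$.

Set $z_1=y_1$ and $z_{t+1}=y_{t+1}+b_t(sn_t-\gamma_tp_t)$. Then $z_t=y_t+b_t(sn_{t-1}-\gamma_tp_{t-1})+O(e_t)$, so (2) and Lemma 3.4 give
$$z_{t+1}-z_t=-s\gamma_tb_t\big(\nabla f(\theta_t)+n_{t-1}\big)+O(e_t),\qquad\|z_t-\theta_t\|\le C\big(\|n_{t-1}\|+\sqrt{e_t}\big).$$
Apply smoothness at $z_t$, and Young's inequality to the cross term $\|\nabla f(\theta_t)\|\,\|n_{t-1}\|$. This yields
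$$f(z_{t+1})\le f(z_t)-\frac{\gamma_t}{C}\|\nabla f(\theta_t)\|^2+C\gamma_t\|n_{t-1}\|^2+Ce_t.$$
Take expectations, sum over $t\le T$, and use (6), (9) and $\gamma_t\ge T^{-1/2}$. ∎

## 5 Conclusion

The two components of Admeta reduce to the exact identities (2) and (3), and the denominator enters only through Lemma 3.3. With these in hand, the convex and non-convex guarantees for AdmetaR and AdmetaS follow from the usual SGD estimates and one summation by parts.

## 6 Limitation

The proof gives the rates asserted in the source's four theorems, but it does not give explicit or gradient-dependent constants like those of Alacaoglu et al. Monotonicity of $v_t$ is restrictive unless a running maximum enforces it. Appendix C.6 of the source has an auxiliary lookahead result for AdmetaS, with a constant learning rate and bounded noise in place of bounded gradients. We neither use nor reprove it, since lookahead is already included in Theorems 3.1 and 3.2.

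## Appendix A: Related Work

**SGD Family.** The first step of Section 3.2 is the regret argument of Zinkevich (2003), in the proximal form used by Duchi et al. (2011). The first step of Section 3.3 is the standard descent argument, as in Ghadimi and Lan (2013). Proposition 4.2 uses a discounted average of the noise, a classical device in stochastic approximation (Kushner & Yin, 2003). Koloskova et al. (2023) use related virtual iterates for correlated noise.

**Adam Family.** The closest work is Alacaoglu et al. (2020). For a single moving average, their Lemma 1 is the identity behind Lemma 3.5, and our two choices of $u_t$ follow theirs. Identity (2) is an instance of the Beveridge–Nelson (1981) decomposition of a linear filter. Separating the noise from the denominator by passing from $w_t$ to $w_{t-1}$ appears in X. Chen et al. (2019).

Reddi et al. (2018) identified the role of monotonicity, and Heilman and Mohanty (2026) extended their counterexamples to all momentum parameters. Défossez et al. (2022) give a simple non-convex analysis without monotonicity. To obtain a vanishing bound for Adam they let $\beta_2$ tend to $1$ with the horizon, which is a different setting from the one here.

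**Lookahead.** The sequence $y_t$ is due to Wang et al. (2020) for constant $\eta$, and the source uses it in Appendix C.6. Indexing $\eta_t$ by the next synchronization makes (3) exact for dynamic schedules too.

**Discussion.** The table shows where the proof is shorter than its two closest predecessors.

| Task | The source | Alacaoglu et al. (AMSGrad) | This paper |
|---|---|---|---|
| Control momentum against the denominator | Generalized Hölder inequality and a double sum, with $\beta_1^2<\beta_2$ | The same, plus a second summation lemma for the non-convex case | $\lvert m_t\rvert\le H_t\le Cw_t$ |
| Handle the projection | Nonexpansiveness lemma | Nonexpansiveness | Optimality condition (7) |
| Pass from momentum to gradient | Different methods in the two settings, heuristic for the inner average | Telescoping identity, with remainders estimated separately in each setting | Lemma 3.5 in all cases |
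| Handle rectification and lookahead | Left out of the four proofs | Not part of the algorithm | Lemmas 3.3 and 3.4 |

The heuristic step in the source is the assertion that $\mathbb EI_t$ approaches $\mathbb Eg_t$. For a constant gradient $g$, however, $I_t\to g/(1-\lambda)$. Identity (2) replaces this step and supplies the correct factor $s$.

The comparison with Alacaoglu et al. can also be made on their own algorithm. Take $h_t=g_t$, $s=1$, $p_t=\beta m_t/(1-\beta)$, $\eta_t\equiv1$ and $w_t=\sqrt{\max(\epsilon,v_1,\dots,v_t)}$ with $\epsilon>0$. Then $y_t=\theta_t$, so the second half of Lemma 3.4 is unnecessary, as is the discussion of $r_t$ and $I_t$ in Lemma 3.3. What remains of Section 3 proves both worst-case rates for AMSGrad, for all $\beta_1,\beta_2\in[0,1)$.
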